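\documentclass{article}
\usepackage[colorlinks,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\KL}{\mathop{\mathrm{KL}}\nolimits}
\newcommand{\osc}{\mathop{\mathrm{osc}}\nolimits}
\newcommand{\cP}{\mathcal P_\lambda}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ssp}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A note on normalisation-free gradient flows of $\beta$-divergences for target-dependent metrics on finite measure spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

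\begin{abstract}
For the Wasserstein, Stein and Fisher--Rao metrics, every Bregman divergence between densities other than the Kullback--Leibler (KL) divergence has a gradient flow which involves the normalising constant of the target. We show that this does not extend to metrics which depend on the target. We assume that the dominating measure is finite and that densities are bounded above and away from zero. For every real $\beta$ we give an explicit jump process which uses only ratios of the target and whose law is a gradient flow of the $\beta$-divergence for a continuous metric. For $\beta=3$ it is Barker's algorithm with independent proposals, run in continuous time. If the dominating measure is non-atomic with full support, we prove a converse for $C^2$ generators and jump rates which are continuous in the states and the ratio: apart from KL, only a $\beta$-divergence plus a multiple of KL can occur, and it determines the process up to speed. On the unit cube we also prove matching bounds for algorithms which approximate a fixed target and do not increase the $\beta$-divergence for any target with density ratios at most $M$. For a suitable initial law and accuracy, they need order $M$ evaluations if $\beta<1$ and order $M^{2-\beta}$ if $1<\beta<2$. If $\beta=1$ or $\beta\geq2$, a number independent of $M$ suffices.
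\end{abstract}

\section{Introduction}

In most applications of Monte Carlo methods the target is given as $\pi=\gamma/Z$, where $\gamma$ can be evaluated and $Z$ is unknown. Since \citet{jordan1998}, many samplers have been understood as gradient flows of a divergence from $\pi$, and it is natural to ask which divergences give flows that can be run without $Z$.

The known answers single out the Kullback--Leibler (KL) divergence. \citet[Theorem 3.1]{chen2023} show that no other $f$-divergence has a first variation which is unaffected by rescaling the target. \citet[Proposition 1]{crucinio2025} proves the same for Bregman divergences between densities with respect to a dominating measure $\lambda$. She deduces that the Wasserstein, Stein and Fisher--Rao flows of all other Bregman divergences, and of the $\beta$-divergences in particular, need $Z$.

None of these metrics involves the target. In contrast, the metrics which turn a reversible Markov chain into a gradient flow of KL do involve it \citep{maas2011,mielke2011,chow2012}. One might expect the uniqueness of KL to survive in this larger class. On a finite state space, a functional for which \emph{every} $\pi$-reversible irreducible chain is a gradient flow has the Hessian of KL at $\pi$, up to a factor \citep[Theorem 1.5]{dietert2015}. Moreover, the Euclidean and Itakura--Saito distances can increase along a Markov chain \citep{gorban2014}. These results leave open whether a Bregman divergence can have \emph{one} well-chosen sampler as its gradient flow, for all targets at once.

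In this note we show that it can, when $\lambda$ is finite and densities are bounded above and away from zero. Normalise $\lambda$ to have mass one and consider the process which jumps from $x$ to $y$ at rate $k_\beta(\gamma(y)/\gamma(x))\lambda(dy)$, where
\begin{equation}
\label{eq:kbeta}
k_\beta(R)=R\,\frac{\int_1^R r^{\beta-3}dr}{\int_1^R r^{\beta-2}dr},\qquad k_\beta(1)=1 .
\end{equation}
Our main result (Proposition~\ref{prop:main}) is that, for every $\beta\in\R$, its law is a gradient flow of the $\beta$-divergence for a continuous metric depending on $\pi$. When $\lambda$ is non-atomic with full support, we show that this is the complete list of non-KL examples among jump processes with continuous ratio-based rates, up to scaling and adding a multiple of KL. Several familiar rates appear:
\begin{center}
\begin{tabular}{llll}
\hline
$\beta$ & divergence & $k_\beta(R)$ & rate\\
\hline
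$0$ & Itakura--Saito & $(1+R)/2$ & arithmetic mean\\
$3/2$ & & $\sqrt R$ & square root\\
$2$ & squared $L^2$ distance & $R\log R/(R-1)$ & Scharfetter--Gummel\\
$3$ & & $2R/(1+R)$ & \citet{barker1965}\\
\hline
\end{tabular}
\end{center}

In Section~\ref{sec:conditions} we only ask that the divergence does not increase. We show that the continuous-time independence Metropolis sampler with proposal $\lambda$ achieves this whenever the generator has a convex derivative (Proposition~\ref{prop:metropolis}). On the unit cube we then prove a lower bound for arbitrary randomised algorithms (Proposition~\ref{prop:cost}). It shows that for $\beta<2$, $\beta\neq1$, the cost caused by the unbounded growth of $k_\beta$ cannot be avoided.

The processes themselves are not new. They are locally-balanced jump processes \citep{zanella2020,power2019,livingstone2025}, and the $k_\beta$ are Stolarsky means, which \citet{heida2020} use to discretise the Fokker--Planck operator. The principle that a strict Lyapunov function and a symmetric linearisation yield a gradient structure is also known in finite dimensions \citep{barta2012,brooks2022}, as is the necessity of the symmetry \citep{dietert2015}. To our knowledge, the monotonicity of $\beta$-divergences along these processes, the classification and the sharp costs are new.

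\subsection*{Notation}
Throughout, $E$ is a Polish space and $\lambda$ is a Borel probability measure on $E$, such as the uniform law on a cube or a finite set, or a prior. We write $\cP$ for the probability densities w.r.t.\ $\lambda$ which are bounded above and away from zero, with the $L^\infty$ topology. The inner product of $L^2(\lambda)$ is $\ssp{\cdot,\cdot}$, the subspace of functions of mean zero is $L^2_0$, and $\Pi h=h-\int h\,d\lambda$. We often write $\pi_x$ for $\pi(x)$. Integrals $\int_s^t$ are oriented, and $\norm{\mu-\nu}_{\TV}=\sup_A|\mu(A)-\nu(A)|$.

\section{Background}

\subsection{Bregman divergences and their gradient flows}

A \emph{generator} is a function $\Phi\in C^2(0,\infty)$ with $\Phi''>0$. It defines the Bregman divergence
\[
B_\Phi(\mu|\pi)=\int\big[\Phi(\mu)-\Phi(\pi)-(\mu-\pi)\Phi'(\pi)\big]d\lambda ,
\]
whose first variation in $\mu$ is $\Phi'(\mu)-\Phi'(\pi)$. The $\beta$-divergence $B_\beta$ corresponds to $\Phi''(s)=s^{\beta-2}$ \citep{cichocki2010}. Thus $B_1=\KL$ and $B_2(\mu|\pi)=\frac12\norm{\mu-\pi}_2^2$.

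\begin{definition}
\label{def:gf}
The equation $\partial_t\mu_t=\cL\mu_t$ is a gradient flow of $B_\Phi(\cdot|\pi)$ if there are bounded, self-adjoint, coercive operators $\K_\mu$ on $L_0^2$, continuous in $\mu\in\cP$ for the operator norm, such that
\begin{equation}
\label{eq:gf}
\cL\mu=-\K_\mu\Pi\big[\Phi'(\mu)-\Phi'(\pi)\big]\qquad\text{for all }\mu\in\cP .
\end{equation}
\end{definition}

The Riemannian metric at $\mu$ is then $\ssp{\cdot,\K_\mu^{-1}\cdot}$, and it may depend on $\pi$. Continuity is required at every point, including $\mu=\pi$.

\subsection{Jump processes driven by ratios}
\label{sec:jump}

\begin{definition}
\label{def:ratio}
Let $q:E\times E\times(0,\infty)\to[0,\infty)$ be continuous, and bounded when its last argument is restricted to a compact set. The ratio sampler with rate $q$ and target $\pi\in\cP$ jumps from $x$ to $y$ at rate $q(x,y,\pi_y/\pi_x)\lambda(dy)$. Its law solves $\partial_t\mu_t=\cL_\pi\mu_t$, where
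\[
\cL_\pi\mu(x)=\int\big[q(y,x,\pi_x/\pi_y)\mu_y-q(x,y,\pi_y/\pi_x)\mu_x\big]\lambda(dy).
\]
\end{definition}

A ratio sampler is unchanged when $\pi$ is replaced by $\gamma=Z\pi$. We do not assume that it is reversible or that it leaves $\pi$ invariant.

Suppose that $q(x,y,R)=k(R)$ with $k(R)=Rk(1/R)$. Then $c(s,t)=k(s/t)/s$ is symmetric and
\begin{equation}
\label{eq:L}
\cL_\pi\mu(x)=\int c(\pi_x,\pi_y)(\pi_x\mu_y-\pi_y\mu_x)\lambda(dy).
\end{equation}
The semigroup is positive and fixes $\pi$, so it preserves upper and lower bounds on $\mu/\pi$ and maps $\cP$ to itself. The Metropolis rate $k(R)=\min\{1,R\}$ gives $c(s,t)=1/\max\{s,t\}$. The rate~\eqref{eq:kbeta} gives
\[
c_\beta(s,t)=\frac{\int_t^s r^{\beta-3}dr}{\int_t^s r^{\beta-2}dr},\qquad c_\beta(s,s)=\frac1s,
\]
which is a weighted average of $1/r$ between $s$ and $t$. Hence $c_\beta(s,t)\geq1/\max\{s,t\}$, and $k_\beta(R)=c_\beta(1,1/R)$ is increasing. Writing $p=\beta-1$, we also have
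\begin{equation}
\label{eq:Psi}
c_\beta(s,t)(s^p-t^p)=\Psi(s)-\Psi(t),\qquad\text{where }\Psi(s)=p\int_1^s r^{p-2}dr .
\end{equation}

These processes can be simulated exactly. If $\sup\gamma/\inf\gamma\leq M$, draw $y\sim\lambda$ at the times of a Poisson process of rate $k(M)$, and move from $x$ to $y$ with probability $k(\gamma_y/\gamma_x)/k(M)$. Reaching time $T$ takes $1+Tk(M)$ evaluations of $\gamma$ on average. Since $c(\pi_x,\pi_y)\geq1/\norm\pi_\infty$, the process is the superposition of a $\pi$-reversible process and of refreshments from $\pi$ at rate $1/\norm\pi_\infty$. As in \citet{mengersen1996}, this gives
\begin{equation}
\label{eq:doeblin}
\norm{\mu_T-\pi}_{\TV}\leq e^{-T/\norm\pi_\infty}.
\end{equation}

\section{Main Result}

\begin{proposition}
\label{prop:main}
Let $\lambda$ be a probability measure on $E$.
\begin{enumerate}
\item[(i)] Let $\beta\in\R$, $C_1>0$ and $C_2\geq0$. For every $\pi\in\cP$, the ratio sampler with rate $q(x,y,R)=k_\beta(R)$ is a gradient flow of $C_1B_\beta(\cdot|\pi)+C_2\KL(\cdot|\pi)$ in the sense of Definition~\ref{def:gf}.
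\item[(ii)] Assume that $\lambda$ is non-atomic with full support, and let $\Phi$ be a generator such that $B_\Phi$ is not a multiple of $\KL$. Suppose that a ratio sampler with rate $q$ is a gradient flow of $B_\Phi(\cdot|\pi)$ for every $\pi\in\cP$. Then there are $\beta\neq1$, $C_0,C_1>0$ and $C_2\geq0$ such that
\[
B_\Phi=C_1B_\beta+C_2\KL\qquad\text{and}\qquad q(x,y,R)=C_0k_\beta(R).
\]
\end{enumerate}
\end{proposition}

The main difficulty is to show that $B_\beta$ decreases at all. Put $\xi=\mu-\pi$ and $g=\Phi'(\mu)-\Phi'(\pi)$. Along~\eqref{eq:L} we have $\frac{d}{dt}B_\Phi(\mu_t|\pi)=-\cD(\mu_t)$, where
\begin{equation}
\label{eq:D}
\cD(\mu)=-\ssp{g,\cL_\pi\mu}=\frac12\iint D\,d\lambda\,d\lambda,\qquad
D(x,y)=c(\pi_x,\pi_y)(g_x-g_y)(\pi_y\mu_x-\pi_x\mu_y).
\end{equation}
For KL one has $D\geq0$ pointwise, whatever $c\geq0$ is. This fails for $\beta\neq1$. For instance, if $\beta=2$ then $D<0$ whenever $\xi_x\pi_y/\pi_x<\xi_y<\xi_x$. The proof must therefore use the global constraint $\int\xi\,d\lambda=0$.

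\begin{proposition}
\label{prop:H}
Let $\beta\in\R$, $B_\Phi=B_\beta$ and $c=c_\beta$. Then $\cD(\mu)>0$ for all $\mu,\pi\in\cP$ with $\mu\neq\pi$.
\end{proposition}

\begin{proof}
Call a bounded symmetric function $N$ on $E\times E$ a \emph{corrector} if $\iint N\,d\lambda\,d\lambda\leq0$. The pairs with $\xi_x\xi_y<0$ have positive measure. It therefore suffices to find a corrector such that
\begin{equation}
\label{eq:goal}
D+N\geq0,\qquad\text{with strict inequality when }\xi_x\xi_y<0 .
\end{equation}
Let $\omega$ be a finite signed measure of total mass zero and let $f$ be bounded. The layer cake formula and the identity $\min\{f,f'\}+\max\{f,f'\}=f+f'$ give
\[
\iint\min\{f(z),f(z')\}\,d\omega\,d\omega=\int_\R\omega(f>\tau)^2d\tau=-\iint\max\{f(z),f(z')\}\,d\omega\,d\omega .
\]
Apply this first to $\omega=\xi\lambda$, and then to the compactly supported measure on $(0,\infty)$ defined by $\int h\,d\omega=\int\int_{\pi_x}^{\mu_x}h(s)\,ds\,\lambda(dx)$. We obtain two correctors,
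\begin{equation}
\label{eq:correctors}
N_1=|\Psi(\pi_x)-\Psi(\pi_y)|\,\xi_x\xi_y,\qquad
N_2=\int_{\pi_x}^{\mu_x}\int_{\pi_y}^{\mu_y}\max\{\Phi''(s),\Phi''(t)\}\,dt\,ds .
\end{equation}
The second is a corrector for every generator $\Phi$.

Set $p=\beta-1$, $a(s)=s^{p-1}$, and
\[
v=\frac\mu\pi,\qquad u=v-1,\qquad G=\int_1^va(s)ds,\qquad S=(G_x-G_y)(v_x-v_y).
\]
Then $g=\pi^pG$, the functions $G$, $u$ and $\xi$ have the same sign, and $S\geq0$ with equality only if $v_x=v_y$. Since~\eqref{eq:goal} is symmetric, we may label the pair so that $\pi_x^p\geq\pi_y^p$. Write $g_x-g_y=\pi_y^p(G_x-G_y)+(\pi_x^p-\pi_y^p)G_x$ and use~\eqref{eq:Psi}. With $c=c_\beta(\pi_x,\pi_y)$ this gives
\begin{equation}
\label{eq:split}
\frac{D}{\pi_x\pi_y}=c\,\pi_y^p\,S+|\Psi(\pi_x)-\Psi(\pi_y)|\,G_x(u_x-u_y).
\end{equation}

\paragraph*{Case $1\leq\beta\leq2$.}
The value $a(s)$ lies between $s^{-2}$ and $1$, so $1-1/v\leq G\leq v-1$. Hence
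\[
G_x(u_x-u_y)+u_xu_y=(v_xG_x-u_x)+(u_x-G_x)v_y\geq0 .
\]
By~\eqref{eq:split}, $D+N_1\geq c\,\pi_x\pi_y^{p+1}S$, which proves~\eqref{eq:goal}.

\medskip
In the two remaining cases $p$ and $p-1$ have the same sign. Thus
\[
\ell=\frac{p-1}p>0,\qquad A=\Big(\frac{\pi_x}{\pi_y}\Big)^{p-1}\geq1,\qquad|\Psi(\pi_x)-\Psi(\pi_y)|=\pi_y^{p-1}\,\frac{A-1}{\ell}.
\]
Rescaling $s$ by $\pi_x$ and $t$ by $\pi_y$ in~\eqref{eq:correctors} gives
\[
N_2=\pi_x\pi_y^p(AG_xu_y+I),\qquad I=\int_1^{v_x}\int_1^{v_y}\big(a(t)-Aa(s)\big)_+dt\,ds .
\]
Note that $|I|\leq|u_xG_y|$, and that $I\geq0$ if $u_xu_y\geq0$. Combining with~\eqref{eq:split},
\begin{equation}
\label{eq:split2}
\frac{\ell D+N_2}{\pi_x\pi_y^p}=\ell c\,\pi_yS+(A-1)G_xu_x+G_xu_y+I .
\end{equation}

\paragraph*{Case $\beta<1$.}
Here $\ell>1$ and $\pi_y\geq\pi_x$, so $\ell c\,\pi_y\geq1$. If $u_xu_y\geq0$, all four terms on the right of~\eqref{eq:split2} are non-negative. If $u_xu_y<0$, then
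\[
|G_xu_y|+|I|\leq|G_xu_y|+|u_xG_y|<(|G_x|+|G_y|)(|u_x|+|u_y|)=S .
\]
Thus~\eqref{eq:goal} holds with $N=N_2/\ell$.

\paragraph*{Case $\beta>2$.}
Now $\pi_y\leq\pi_x$ and the coefficient of $S$ can be small, so we add a third corrector. With $r=\sqrt{\pi_y/\pi_x}\in(0,1]$, let
\[
N_3=-\pi_y^{p-1}(1-\ell r)\,\xi_x\xi_y=-(\pi_x\pi_y)^{\frac{p-1}2}\,\varphi(\log\pi_x-\log\pi_y)\,\xi_x\xi_y ,
\]
where $\varphi(z)=e^{-(p-1)|z|/2}-\ell e^{-p|z|/2}$. The Fourier transform of $\varphi$ is
\[
\widehat\varphi(\theta)=\frac{p-1}{(p-1)^2/4+\theta^2}-\frac{p-1}{p^2/4+\theta^2}\geq0 .
\]
So $\varphi$ is positive definite and $N_3$ is a corrector. We have $c\,\pi_y\geq r^2$ and, by convexity, $A-1=r^{-2(p-1)}-1\geq2(p-1)(1-r)$. Hence~\eqref{eq:split2} gives
\begin{equation}
\label{eq:E}
\frac{\ell D+N_2+N_3}{\pi_x\pi_y^p}\geq\cE:=\ell r^2S+2(p-1)(1-r)G_xu_x+(G_x-u_x)u_y+\ell r\,u_xu_y+I .
\end{equation}
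Appendix~\ref{app:signs} shows that $\cE\geq0$, with strict inequality when $u_xu_y<0$. Thus~\eqref{eq:goal} holds with $N=(N_2+N_3)/\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $b(s)=s\Phi''(s)$. The operator $H\zeta=\Pi[\Phi''(\pi)\zeta]$ is bounded, self-adjoint and coercive on $L^2_0$. For an operator of the form~\eqref{eq:L} and $\zeta,\eta\in L^2_0$, a direct calculation gives
\begin{equation}
\label{eq:sym}
\ssp{H\zeta,\cL_\pi\eta}-\ssp{H\eta,\cL_\pi\zeta}=\iint\zeta_x\eta_y\,c(\pi_x,\pi_y)\big[b(\pi_x)-b(\pi_y)\big]\lambda(dx)\lambda(dy).
\end{equation}

\paragraph*{Part (i).}
We first define the metric at $\pi$. Here $b(s)=C_1s^p+C_2$. By~\eqref{eq:Psi}, the kernel in~\eqref{eq:sym} equals $C_1[\Psi(\pi_x)-\Psi(\pi_y)]$, so the integral vanishes. Therefore the bounded operator $-\cL_\pi$ on $L^2_0$ is self-adjoint for the inner product $\ssp{H\cdot,\cdot}$. It is also self-adjoint for the equivalent inner product $\int\zeta\eta/\pi\,d\lambda$, by~\eqref{eq:sym} with $b\equiv1$, and
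\[
-\int\frac\eta\pi\,\cL_\pi\eta\,d\lambda=\frac12\iint c_\beta(\pi_x,\pi_y)\pi_x\pi_y\Big(\frac{\eta_x}{\pi_x}-\frac{\eta_y}{\pi_y}\Big)^2d\lambda\,d\lambda\geq\frac1{\norm\pi_\infty}\int\frac{\eta^2}\pi\,d\lambda .
\]
Its spectrum thus lies in $[1/\norm\pi_\infty,\infty)$. The spectrum does not depend on the inner product, so $-\ssp{H\eta,\cL_\pi\eta}\geq\ssp{H\eta,\eta}/\norm\pi_\infty$. It follows that $\K_\pi=-\cL_\pi H^{-1}$ is self-adjoint and coercive on $L^2_0$.

For $\mu\neq\pi$ put $\bar g=\Pi g$, $V=-\cL_\pi\mu=-\cL_\pi\xi$ and $W=\K_\pi\bar g$. The KL part of the dissipation is non-negative, so Proposition~\ref{prop:H} gives $\ssp{\bar g,V}>0$. We use the BFGS update \citep{nocedal2006},
\begin{equation}
\label{eq:metric}
\K_\mu\zeta=\K_\pi\zeta-\frac{\ssp{W,\zeta}}{\ssp{W,\bar g}}W+\frac{\ssp{V,\zeta}}{\ssp{V,\bar g}}V .
\end{equation}
This operator is self-adjoint and satisfies $\K_\mu\bar g=V$, which is~\eqref{eq:gf}. By the Cauchy--Schwarz inequality, the first two terms define a non-negative quadratic form which vanishes only on multiples of $\bar g$. The form of the third term is non-negative, and positive at $\bar g$. So $\K_\mu$ is non-negative and injective. As a finite rank perturbation of an invertible operator it is then invertible, and hence coercive.

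Continuity at $\mu\neq\pi$ is clear from~\eqref{eq:metric}. As $\norm\xi_\infty\to0$, the uniform continuity of $\Phi''$ on compact sets gives $\bar g=H\xi+o(\norm\xi_2)$ in $L^2$, and so $W=V+o(\norm\xi_2)$. The vectors $\bar g,V,W$ are $O(\norm\xi_2)$, and $\ssp{W,\bar g}$ is bounded below by a positive multiple of $\norm\xi_2^2$. The two rank one terms in~\eqref{eq:metric} therefore cancel in the limit, and $\K_\mu\to\K_\pi$ in norm.

\paragraph*{Part (ii).}
Balls have positive measure, which tends to zero with the radius. In particular $E$ has no isolated points, so identities between continuous functions need only be checked at distinct points.

We first derive detailed balance. Let $J_{xy}(s,t)=q(y,x,s/t)t-q(x,y,t/s)s$. By~\eqref{eq:gf}, $\cL_\pi\pi=0$. As $J$ is homogeneous in $(s,t)$, we get $\int J_{xy}(\gamma_x,\gamma_y)\lambda(dy)=0$ for almost every $x$, whenever $\gamma$ is bounded above and away from zero. Compare $\gamma\equiv1$ with the function equal to $t$ on a ball $U$ and to $1$ elsewhere. For every ball $U'$ disjoint from $U$ we find
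\[
\int_{U'}\int_U\big[J_{xy}(1,t)-J_{xy}(1,1)\big]\lambda(dy)\lambda(dx)=0 .
\]
Shrinking the balls gives $J_{xy}(1,t)=J_{xy}(1,1)$, and so $J_{xy}(s,t)=sJ_{xy}(1,1)$. We also have $J_{xy}(s,t)=-J_{yx}(t,s)=-tJ_{yx}(1,1)$, whence $J\equiv0$. Thus $c_{xy}(s,t)=q(y,x,s/t)/s$ satisfies $c_{xy}(s,t)=c_{yx}(t,s)$, and~\eqref{eq:L} and~\eqref{eq:sym} hold with $c_{xy}$ in place of $c$.

Next take $\mu=\pi+h\eta$ in~\eqref{eq:gf}, with $\eta\in L^2_0$ bounded. Dividing by $h$ and letting $h\to0$ gives $\cL_\pi\eta=-\K_\pi H\eta$. Hence $q\not\equiv0$, and~\eqref{eq:sym} vanishes for all bounded $\zeta,\eta\in L^2_0$. Put
\[
F_{xy}(s,t)=c_{xy}(s,t)[b(s)-b(t)].
\]
Fix distinct points $x,y,z$ and numbers $s,t>0$. There is $\pi\in\cP$ which equals $s$ near $x$, $t$ near $y$ and $1$ near $z$. Using normalised indicators of shrinking balls, let $\zeta$ approximate $\delta_x-\delta_z$ and let $\eta$ approximate $\delta_y-\delta_z$. Since $F_{zz}(1,1)=0$ and $F_{zy}(1,t)=-F_{yz}(t,1)$, we obtain
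\[
F_{xy}(s,t)=F_{xz}(s,1)-F_{yz}(t,1).
\]
Setting $s=t$ shows that, for fixed $z$, the function $\Lambda(s)=F_{xz}(s,1)$ does not depend on $x$. Therefore
\begin{equation}
\label{eq:functional}
c_{xy}(s,t)\,[b(s)-b(t)]=\Lambda(s)-\Lambda(t)\qquad\text{for all }x,y\in E,\ s,t>0 .
\end{equation}
The function $b$ is not constant, because $B_\Phi$ is not a multiple of KL. Appendix~\ref{app:functional} shows that~\eqref{eq:functional} then forces $b(s)=C_1s^{\beta-1}+C_2$ and $c_{xy}=C_0c_\beta$, with constants as in the statement.
\end{proof}

\begin{remark}
There is no conflict with \citet[Proposition 1]{crucinio2025}. For $\beta\neq1$ the first variation does depend on $Z$, but the dependence cancels once $\K_\mu$ is applied. This is easiest to see for $B_2$. There $W=V$, so $\K_\mu=-\cL_\pi$ for all $\mu$, and the metric is a fixed inner product built from ratios of $\gamma$. The constant disappears because $\cL_\pi(\mu-\gamma/Z)=\cL_\pi\mu$.
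\end{remark}

\begin{remark}
Part (ii) determines the proposal as well as the acceptance rule. Since $q$ cannot depend on $(x,y)$, no ratio sampler with local proposals is a gradient flow of a non-KL Bregman divergence for all targets. The Metropolis rate, which is the limit of $k_\beta$ as $\beta\to\infty$, is excluded too.
\end{remark}

\section{Alternative Conditions}
\label{sec:conditions}

Whatever the metric, the law $\nu$ of a gradient flow started from $\mu$ satisfies
\begin{equation}
\label{eq:descent}
B_\Phi(\nu|\pi)\leq B_\Phi(\mu|\pi)
\end{equation}
at all times. We now keep only this requirement. A single sampler then serves an infinite-dimensional family of divergences, which contains $B_\beta$ for all $\beta\geq2$.

\begin{proposition}
\label{prop:metropolis}
Let $\lambda$ be a probability measure and let $\Phi$ be a generator with $\Phi''$ non-decreasing. For the ratio sampler with rate $q(x,y,R)=\min\{1,R\}$ and all $\mu_0,\pi\in\cP$, we have $\frac d{dt}B_\Phi(\mu_t|\pi)<0$ whenever $\mu_t\neq\pi$.
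\end{proposition}

\begin{proof}
We check~\eqref{eq:goal} with $N=N_2$. Label the pair so that $\rho=\pi_y/\pi_x\leq1$. Then
\[
D=(g_x-g_y)(\rho\mu_x-\mu_y)=(g_x-g_y)(\rho\xi_x-\xi_y).
\]
If $\xi_x\xi_y=0$, then $D\geq0=N_2$.

If $\xi_x\xi_y>0$, write $g=\theta\xi$ with $\theta>0$. We have $N_2\geq\max\{\theta_x,\theta_y\}\xi_x\xi_y$ and $\theta_x+\rho\theta_y-\max\{\theta_x,\theta_y\}\leq\rho\min\{\theta_x,\theta_y\}$. Hence
\[
D+N_2\geq\rho\min\{\theta_x,\theta_y\}\,(\xi_x^2+\xi_y^2-\xi_x\xi_y)\geq0 .
\]

If $\xi_x\xi_y<0$, then $D=(|g_x|+|g_y|)(\rho|\xi_x|+|\xi_y|)$ and $-N_2=|g_x\xi_y|+I'$, where $I'$ is the unoriented integral of $(\Phi''(t)-\Phi''(s))_+$ over the rectangle in~\eqref{eq:correctors}. When $\xi_x>0$, we have $t\leq s$ on the rectangle and $I'=0$. When $\xi_x<0$, the integrand is at most $\Phi''(t)$ and vanishes unless $\mu_x\leq s\leq\mu_y$, so
\[
I'\leq|g_y|(\mu_y-\mu_x)_+\leq|g_y|(\mu_y-\rho\mu_x)=|g_y|(\rho|\xi_x|+|\xi_y|).
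\]
In both cases $D+N_2\geq\rho|g_x\xi_x|>0$.
\end{proof}

For $\beta<2$ the rate $k_\beta$ is unbounded. Exact simulation as in Section~\ref{sec:jump} then becomes more expensive as the a priori bound $M$ grows, even if the actual target is nearly flat. We show that, except for KL, every algorithm satisfying~\eqref{eq:descent} can be made to pay this price.

Let $E=[0,1]^d$ with Lebesgue measure, and let $\Gamma_M$ be the set of smooth positive functions $\gamma$ with $\sup\gamma/\inf\gamma\leq M$. An \emph{algorithm} chooses query points randomly and adaptively, and receives the value and all derivatives of $\gamma$ at each of them. It stops almost surely and returns a point, whose law we denote by $\nu_\gamma$. We extend $B_\Phi(\cdot|\pi)$ to all densities by setting $\Phi(0)=\lim_{s\downarrow0}\Phi(s)$, and let it be $+\infty$ for laws without a density.

\begin{definition}
Fix $\mu\in\cP$, a probability density $\pi_0\in\Gamma_M$ and $\varepsilon\in(0,1)$. Consider the algorithms such that
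\begin{itemize}
\item for every $\gamma\in\Gamma_M$, \eqref{eq:descent} holds with $\nu=\nu_\gamma$ and $\pi=\gamma/\int\gamma\,d\lambda$;
\item $\norm{\nu_{\pi_0}-\pi_0}_{\TV}\leq\varepsilon$.
\end{itemize}
We write $Q_\Phi(M)$ for the infimum, over these algorithms, of the expected number of queries on input $\pi_0$.
\end{definition}

The algorithm may depend on $\Phi,\mu,\pi_0,\varepsilon$ and $M$. Any exact simulation of a convergent gradient flow of $B_\Phi$ from $\mu$, for any metric, qualifies if it is run for long enough.

\begin{proposition}
\label{prop:cost}
Let $\pi_0$ be a smooth positive probability density on $[0,1]^d$.
\begin{enumerate}
\item[(i)] Let $\Phi$ be a generator such that $\pi_0\Phi''(\pi_0)$ is not constant. There are $\mu\in\cP$ and $\varepsilon,C>0$ such that, for all large $M$,
\[
1+Q_\Phi(M)\geq\frac{CM}{1+\Phi'(M)-\Phi'(1)} .
\]
\item[(ii)] Let $B_\Phi=B_\beta$. For every fixed $\mu$ and $\varepsilon$, as $M\to\infty$,
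\[
Q_\Phi(M)=\begin{cases}O(M)&\text{if }\beta<1,\\ O(M^{2-\beta})&\text{if }1<\beta<2,\\ O(1)&\text{if }\beta=1\text{ or }\beta\geq2 .\end{cases}
\]
If $\pi_0$ is not constant, the first two orders are attained for the $\mu$ and $\varepsilon$ of part (i).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We hide extra mass in a small set, a standard device in lower bounds for sampling (see, e.g., \citealp{olivucci2026}). Its role here is to rescale the visible part of the target.

For $s\in(0,1)$ let $f=\Phi'(\pi_0)-\Phi'(s\pi_0)$. This is the function on which the argument of \citet{crucinio2025} turns. As $s\uparrow1$ we have $f/(1-s)\to\pi_0\Phi''(\pi_0)$, so we can fix $s$ for which $f$ is not constant. Let $\mu=\pi_0-h\Pi f$, with $h>0$ so small that $\mu\in\cP$ and
\[
\Delta:=\ssp{\pi_0-\mu,f}-B_\Phi(\mu|\pi_0)=h\norm{\Pi f}_2^2-O(h^2)>0 .
\]
Set $\osc f=\sup f-\inf f$, $\varepsilon=\Delta/(2\osc f)$ and $\delta=1/s-1$.

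Cut the cube into $n=\lfloor M\inf\pi_0/(4\delta)\rfloor$ disjoint slabs $U_1,\dots,U_n$ of width $1/n$. Choose smooth functions $0\leq\psi_i\leq2\delta n$ with integral $\delta$ and support contained in $U_i$. For large $M$, each $\gamma_i=\pi_0+\psi_i$ belongs to $\Gamma_M$, and its normalisation $\pi_i=s\gamma_i$ is at most $M$. Hence
\[
\Phi'(\pi_0)-\Phi'(\pi_i)=f-e_i,\qquad0\leq e_i\leq L\,1_{U_i},\qquad L=\Phi'(M)-\Phi'(s\inf\pi_0).
\]

Take an admissible algorithm and write $\nu_i=\nu_{\gamma_i}$. Let $P_i$ be the probability that, on input $\pi_0$, it queries or returns a point of $U_i$. Outside this event, the runs on $\pi_0$ and $\gamma_i$ with the same randomness coincide. Thus $\norm{\nu_i-\pi_0}_{\TV}\leq\varepsilon+P_i$ and $\nu_i(U_i)\leq P_i$. By~\eqref{eq:descent},
\begin{align*}
0&\geq B_\Phi(\nu_i|\pi_i)-B_\Phi(\mu|\pi_i)\\
&=B_\Phi(\nu_i|\pi_0)-B_\Phi(\mu|\pi_0)+\int(\nu_i-\mu)(f-e_i)\,d\lambda\\
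&\geq\Delta-(\varepsilon+P_i)\osc f-LP_i .
\end{align*}
So $P_i\geq\Delta/(2\osc f+2L)$ for every $i$. The slabs are disjoint, so $\sum_iP_i$ is at most one plus the expected number of queries on input $\pi_0$. This proves (i).

(ii) Start a ratio sampler from $\mu$ and run it until time $T=\norm{\pi_0}_\infty\log(1/\varepsilon)$. Use the Metropolis rate if $\beta=1$ or $\beta\geq2$, and $k_\beta$ otherwise. Condition~\eqref{eq:descent} follows from Propositions~\ref{prop:H} and~\ref{prop:metropolis}, or from $D\geq0$ when $\beta=1$. The accuracy follows from~\eqref{eq:doeblin}. The expected cost is $1+Tk(M)$. For the Metropolis rate $k(M)=1$, while~\eqref{eq:kbeta} gives
\[
k_\beta(M)\sim\frac{1-\beta}{2-\beta}\,M\quad(\beta<1),\qquad k_\beta(M)\sim\frac{\beta-1}{2-\beta}\,M^{2-\beta}\quad(1<\beta<2).
\]
Finally, $\Phi'(M)-\Phi'(1)$ is bounded if $\beta<1$ and is of order $M^{\beta-1}$ if $\beta>1$. Part (i) therefore gives the matching lower bounds.
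\end{proof}

The inputs used in the proof have normalising constant $1$ or $1+\delta$, and $\delta$ can be taken arbitrarily small. The lower bound thus persists when $Z$ is known to any fixed relative accuracy.

\section{Discussion}

For a finite dominating measure, the uniqueness of KL found by \citet{crucinio2025} cannot be extended to all metrics. Once the metric may depend on the target, every $\beta$-divergence has a gradient flow on $\cP$ which is realised exactly by a single particle using ratios of $\gamma$. The cost of Section~\ref{sec:conditions} still isolates KL among the $\beta$-divergences with $\beta<2$. Its exponent is $0$ at $\beta=1$ and tends to $1$ as $\beta\to1$ from either side. For $\beta>2$ this distinction disappears, because $k_\beta\leq(\beta-1)/(\beta-2)$ and the gradient flow itself can be simulated without any bound on $\gamma$.

Our constructions draw proposals from $\lambda$, so they do not cover Lebesgue measure on $\R^d$. They are independence samplers, and we do not claim that they mix faster than existing methods. The classification in Proposition~\ref{prop:main}(ii) concerns ratio samplers and says nothing about interacting particle systems. The lower bound in Proposition~\ref{prop:cost} does apply to such systems, provided that the law of the output satisfies~\eqref{eq:descent}. For general generators, our results give bounded cost when $\Phi'$ is convex, and unbounded cost for some $\pi_0,\mu,\varepsilon$ when $\liminf_{s\to\infty}\Phi'(s)/s=0$ and $B_\Phi$ is not a multiple of KL. We do not have a complete criterion between these two classes.

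\appendix

\section{The pointwise inequality for $\beta>2$}
\label{app:signs}

We bound the quantity $\cE$ in~\eqref{eq:E}. Here $p>1$, $\ell=(p-1)/p\in(0,1)$, $r\in(0,1]$, the function $a$ is increasing, and $Aa(s)=a(s/r^2)$. The function $G=(v^p-1)/p$ satisfies
\begin{equation}
\label{eq:facts}
|G|\geq\frac{|u|}p,\qquad0\leq G-u\leq(p-1)Gu .
\end{equation}
The first inequality is $|v^p-1|\geq|v-1|$ and the second is the convexity of $v^p$. The third follows from the convexity of $v^{1-p}$ and the identity
\[
p\,\big[(p-1)Gu-G+u\big]=v^p\big[v^{1-p}-1+(p-1)u\big].
\]
Write $X=|u_x|$ and $Y=|u_y|$, and note that $Y<1$ if $u_y\leq0$.

\paragraph*{Case $u_x,u_y\geq0$.}
Every term of $\cE$ is non-negative.

\paragraph*{Case $u_x,u_y\leq0$.}
The only term which can be negative is $-(G_x-u_x)Y$. By~\eqref{eq:facts}, $G_x-u_x=X-|G_x|$ is at most $\ell X$ and also at most $(p-1)G_xu_x$. Averaging these bounds with weights $r$ and $1-r$, and using $Y<1$,
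\[
(G_x-u_x)Y\leq\ell rXY+(p-1)(1-r)G_xu_x .
\]
Hence $\cE\geq0$.

\paragraph*{Case $u_y<0<u_x$.}
On the domain of integration $a(t)\leq1\leq Aa(s)$, so $I=0$. Also $S=(G_x+|G_y|)(X+Y)$. By~\eqref{eq:facts} and $Y<1$,
\begin{align*}
(G_x-X)Y&\leq\ell r^2(G_x-X)Y+(1-\ell r^2)(p-1)G_xX\\
&=\ell r^2\big[G_x(X+Y)-XY\big]+(p-1)(1-r^2)G_xX .
\end{align*}
Insert this in $\cE$, and then use $G_x\geq X$ and $|G_y|\geq Y/p$:
\begin{align*}
\cE&\geq\ell r^2|G_y|(X+Y)+(p-1)(1-r)^2G_xX-\ell r(1-r)XY\\
&\geq\ell\Big[\frac{(rY)^2}p+p\big((1-r)X\big)^2-rY\,(1-r)X\Big].
\end{align*}
The bracket is a positive definite quadratic form in $rY>0$ and $(1-r)X$, so $\cE>0$.

\paragraph*{Case $u_x<0<u_y$.}
For $t\in[1,v_y]$, the mean of $a$ over $[v_x,t]$ is at least its mean over $[0,t]$, which is $a(t)/p$. Therefore
\[
\int_{v_x}^1\big(a(t)-a(s/r^2)\big)_+ds\leq r^2\int_{v_x}^t\big(a(t)-a(s)\big)ds\leq\ell r^2(t-v_x)a(t).
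\]
Since $S=(v_y-v_x)\int_{v_x}^{v_y}a(t)dt$, this gives
\[
\ell r^2S+I\geq\ell r^2\Big[(X+Y)|G_x|+\int_1^{v_y}(v_y-t)a(t)dt\Big]\geq\ell r^2\Big[|G_x|Y+\frac{Y^2}2\Big].
\]
By~\eqref{eq:facts} we also have $(G_x-u_x)u_y\geq\ell r^2(X-|G_x|)Y$ and $(p-1)G_xu_x\geq\ell X^2$. Adding up and using $1-r\geq(1-r)^2$,
\[
\cE\geq\ell\Big[\frac{(rY)^2}2+2\big((1-r)X\big)^2-rY\,(1-r)X\Big]>0 .
\]

\section{Solution of the functional equation}
\label{app:functional}

We solve~\eqref{eq:functional}. The function $b$ is continuous, positive and non-constant. The functions $c_{xy}$ are continuous, non-negative, homogeneous of degree $-1$ and not all zero, and $c_{xy}(s,t)=c_{yx}(t,s)$.

\paragraph*{The rates do not depend on the states.}
Fix $z\in E$ and let $c=c_{zz}$. By~\eqref{eq:functional} and homogeneity, $c_{xy}(s,t)=c(s,t)$ unless $b(\theta s)=b(\theta t)$ for all $\theta>0$. The exceptional ratios $s/t$ form a closed subgroup of the multiplicative group $(0,\infty)$. It is proper because $b$ is non-constant, and hence nowhere dense. By continuity, $c_{xy}=c$ for all $x,y$. In particular $c$ is symmetric and not identically zero, and by homogeneity it is not constant.

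\paragraph*{The generator.}
Add~\eqref{eq:functional} over the pairs $(r,s)$, $(s,t)$ and $(t,r)$, with all arguments multiplied by $\theta>0$. This gives
\begin{equation}
\label{eq:cocycle}
\big[c(r,s)-c(r,t)\big]\big[b(\theta r)-b(\theta t)\big]=\big[c(r,s)-c(s,t)\big]\big[b(\theta s)-b(\theta t)\big].
\end{equation}
If $c(r,\cdot)$ were constant for every $r$, symmetry would make $c$ constant. So there are $s,t$ and an open interval $U$ such that $c(e^w,s)\neq c(e^w,t)$ for all $w\in U$. Let $h(\tau)=b(e^\tau)$. By~\eqref{eq:cocycle}, there is a function $f$ on $U$ such that
\begin{equation}
\label{eq:translation}
h(\tau+w)=h(\tau+\log t)+f(w)\big[h(\tau+\log s)-h(\tau+\log t)\big],\qquad\tau\in\R,\ w\in U .
\end{equation}
This relation is linear and translation invariant in $h$. It therefore holds for smooth mollifications $h_n\to h$, which are non-constant for large $n$.

For such $n$, let $\alpha_n(\tau)$ denote the bracket in~\eqref{eq:translation}. It is not identically zero, since otherwise $h_n$ would be locally constant. It follows that $f$ is smooth. Differentiating at a fixed $w_0\in U$,
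\[
h_n'(\tau+w_0)=f'(w_0)\alpha_n(\tau),\qquad h_n''(\tau+w_0)=f''(w_0)\alpha_n(\tau).
\]
The first identity shows that $f'(w_0)\neq0$. Hence $h_n''=ph_n'$, where $p=f''(w_0)/f'(w_0)$ does not depend on $n$. The solutions of this equation form a two-dimensional space, which contains the limit $h$.

If $p=0$, then $h$ is affine and non-constant, which contradicts $h>0$. Thus $p\neq0$ and $b(s)=C_1s^p+C_2$ with $C_1\neq0$. Since $s^p$ takes all positive values and $b>0$, we have $C_1>0$ and $C_2\geq0$. With $\beta=p+1$, this says that $B_\Phi=C_1B_\beta+C_2\KL$.

\paragraph*{The rate.}
Divide~\eqref{eq:functional} by $s-t$ and let $t\to s$. This shows that $\Lambda$ is differentiable, with $\Lambda'(s)=c(s,s)b'(s)=c(1,1)\,C_1p\,s^{p-2}$. For $s\neq t$ we conclude that
\[
c(s,t)=\frac{\Lambda(s)-\Lambda(t)}{b(s)-b(t)}=c(1,1)\,\frac{\int_t^sr^{p-2}dr}{\int_t^sr^{p-1}dr}=C_0\,c_\beta(s,t),
\]
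where $C_0=c(1,1)$ is positive because $c$ is not identically zero.

\end{document}
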